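# A Speed Limit for Convergence in LLM Leaderboards

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman, Fang, and Chen (2026) model leaderboard competition as a repeated investment game and show that performance gaps vanish if trailing developers catch up. We ask when catch-up happens in equilibrium. We answer this exactly for three or more developers on one Bradley–Terry leaderboard who share a production function $f$ and differ in their head starts. If $\int e^{-f}/f'=\infty$, gaps vanish from every initial state. If $\int (f')^3=\infty$, gaps are unbounded from every initial state without ties. Otherwise, both outcomes occur on open sets of initial states. The thresholds are the same for myopic and forward-looking developers. They imply a speed limit: the field can stay together only if capabilities grow as $o(\sqrt t)$. Under constant returns, the field always splits into pairs of rivals, and the initial top two pull away from everyone else. In this model, crowding is caused by diminishing returns and occurs in spite of competition.

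## 1 Introduction

Head-to-head leaderboards reward a large language model (LLM) developer for beating its rivals, so the return on an investment depends on where those rivals stand. Raman, Fang, and Chen (2026) turn this into an investment game and document that the top of LM Arena has become more crowded. Their explanation of crowding is conditional. Gaps vanish if marginal returns vanish and trailing developers improve in proportion to their gaps. The primitive conditions they give for this catch-up already force all gaps to be bounded.

This leaves open whether competition brings developers together at all. A trailing developer has cheaper improvements available. It also has fewer close contests in which an improvement would matter. The balance of these forces decides whether a crowded leaderboard will last.

We determine this balance in the case most favorable to convergence, where all developers have the same technology. With two developers, vanishing marginal returns are enough. With three or more, a new force appears: each developer narrows the gaps above it and widens the gaps below it. Even for an arbitrarily tight field, this force wins unless progress slows quickly.

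Earlier convergence criteria for AI models take investment paths or allocation rules as given (Fogelson et al., 2026; Liang, 2026), and much of the theory of dynamic races assumes two firms (Budd et al., 1993; Aghion et al., 2001). Here investment is chosen in equilibrium, the number of developers is arbitrary, and two-firm races emerge as a conclusion.

We make three contributions.

1. We classify production functions by whether convergence occurs always, sometimes, or never (Theorem 2). In particular, a field that stays together must progress more slowly than $\sqrt t$, and this exponent is sharp (Theorem 1).
2. We show what replaces convergence. Near constant returns, three-way races occupy a vanishing fraction of periods (Theorem 3). At constant returns, developers pair off from the top, and the pairs separate at linear speed (Theorem 4).
3. For several categories with a pooled budget and a common separable technology, we remove the catch-up assumption under Raman et al.'s existence condition. Just outside that condition, equal overall win rates can coexist with permanently different strengths (Theorem 5).

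## 2 Model and Preliminaries

We use the dynamic game of Raman et al. (2026, Section 5), with one category until Section 6, and we allow developers to value the future. Each of $N\ge2$ developers begins with a stock $X_i^0\ge0$, labeled so that $X_1^0\le\dots\le X_N^0$. In period $t\ge1$, developer $i$ invests $x_i^t\ge0$. Its stock becomes $X_i^t=X_i^{t-1}+x_i^t$ and its capability becomes $\theta_i^t=f(X_i^t)$. It receives
$$
u_i^t=\frac1{N-1}\sum_{j\ne i}\sigma(\theta_i^t-\theta_j^t)-c(x_i^t),\qquad \sigma(z)=\frac1{1+e^{-z}}.
$$

Fix a discount factor $\delta\in[0,1)$. An *equilibrium path* is a sequence of investments such that, for all $i$ and $t$, the continuation $(x_i^s)_{s\ge t}$ maximizes $\sum_{n\ge0}\delta^nu_i^{t+n}$ given the rivals' investments. At $\delta=0$ this is the myopic dynamic of Raman et al. For $\delta>0$ it is an open-loop Nash equilibrium. A path *converges* if $\max_{i,j}|\theta_i^t-\theta_j^t|\to0$.

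Sections 3–5 make the following assumptions.

* **(A1)** The function $f$ is $C^2$ on $[0,\infty)$ with $f'>0\ge f''$. The ratio $A=-f''/f'$ is nonincreasing, and $\rho=-f''/(f')^2$ has a limit in $[0,\infty]$ at infinity.
* **(A2)** The cost $c$ is $C^3$, with $c(0)=c'(0)=0$ and $1/\eta\le c''\le M$ for some $\eta,M>0$.
* **(A3)** $\eta\,\big(f'(0)^2+|f''(0)|\big)\le(1-\delta)^2/10$.

Assumption (A1) covers linear, power, logarithmic, and saturating scaling laws. Assumption (A3) makes costs convex enough to rule out the leapfrogging that can destroy pure equilibria (Raman et al., 2026, Appendix B). It does not restrict the tail of $f$.

## 3 Existence of Equilibrium Paths

A developer's incentive depends on how many rivals are near it. Define
$$
p_i^t=\frac1{N-1}\sum_{j\ne i}\sigma'(\theta_i^t-\theta_j^t),\qquad v_i^t=f'(X_i^t)\,p_i^t,\qquad V_i^t=\sum_{n\ge0}\delta^nv_i^{t+n}.
$$

**Lemma 1 (Equilibrium Paths).** *An equilibrium path exists from every initial state. The equilibrium paths are exactly the solutions of*
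$$
c'(x_i^t)=V_i^t\qquad\text{for all }i,t.\tag{1}
$$

**Lemma 2 (The Runner-Up Keeps Pace).** *Every equilibrium path preserves strict rankings and ties. Moreover, $X_N^t\to\infty$ and $X_N^t-X_{N-1}^t$ is nonincreasing. Hence $\theta_N^t-\theta_{N-1}^t\to0$ whenever $f'\to0$.*

Proofs are in Appendices A.1 and A.2. Lemma 2 shows that vanishing marginal returns suffice when $N=2$. The results of Sections 4 and 5 hold along every equilibrium path, so we do not need uniqueness.

## 4 When Does Performance Converge?

For larger fields, the answer depends on two integrals:
$$
I_1=\int_0^\infty f'(X)^3\,dX,\qquad I_2=\int_0^\infty\frac{e^{-f(X)}}{f'(X)}\,dX.
$$

### 4.1 A Field That Stays Together Must Move Slowly

**Theorem 1 (Speed Limit).** *Suppose $N\ge3$ and $X_1^0<X_2^0$. If $\sup_t(\theta_3^t-\theta_1^t)<\infty$, then $I_1<\infty$, and every developer $i$ satisfies*
$$
\sum_t(\theta_i^t-\theta_i^{t-1})^2<\infty\qquad\text{and}\qquad\theta_i^t=o(\sqrt t).
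$$

For intuition, suppose a tight field advances by $s_t$ in period $t$. Diminishing returns alone would shrink the bottom gap $g$ in proportion to $s_t$. However, the last developer is farther from the rest of the field than its neighbor is, so its incentive is smaller by at least a constant times $g^2$. The ratio $z=g/s_t$ therefore grows by at least a constant times $s_t^2z^2$ per period. This recursion blows up unless $\sum s_t^2<\infty$ (proof in Appendix A.4).

### 4.2 Two Integrals Decide Convergence

**Theorem 2 (Three Regimes).** *Let $N\ge3$. Exactly one of the following cases applies.*

**(a)** *If $I_2=\infty$, every equilibrium path converges.*

**(b)** *If $I_1<\infty$ and $I_2<\infty$, history decides. From one nonempty open set of initial states, every path converges. From another, the leader's capability tends to infinity while the last developer's stays bounded.*

**(c)** *If $I_1=\infty$, then $\sup_t(\theta_3^t-\theta_1^t)=\infty$ on every path with $X_1^0<X_2^0$.*

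The integral $I_1$ decides whether a tight field can hold together, while $I_2$ decides whether a developer that is far behind must return. Neither depends on the number of developers, their patience, or the cost function within (A2)–(A3). The proof is in Appendix A.5.

**Example 1 (Scaling Laws).**

| Production function | Convergence |
|---|---|
| bounded, or $a\log(1+X)$ with $0<a\le2$ | from every initial state |
| $a\log(1+X)$ with $a>2$, or $(1+X)^\gamma$ with $0<\gamma<2/3$ | depends on the initial state |
| $(1+X)^\gamma$ with $2/3\le\gamma\le1$ | from no initial state without ties |

The threshold $a=2$ corresponds to 800 Elo points per tenfold increase in cumulative investment. For $2/3\le\gamma<1$, marginal returns vanish, yet Raman et al.'s catch-up condition fails on every myopic path without ties.

For $\gamma<2/3$, a convergent path has $x_i^t\asymp f'(X_i^t)$, and so $\theta_i^t\asymp t^{\gamma/(2-\gamma)}$. This exponent approaches $1/2$ as $\gamma\uparrow2/3$. The exponent in Theorem 1 therefore cannot be lowered.

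## 5 What Happens When Convergence Fails?

### 5.1 Competition Moves Closeness Up the Ranking

Consider three developers with lower gap $y$ and upper gap $z$. The top developer widens the lower gap, and the bottom developer narrows the upper gap. These effects have comparable size once gaps are measured by
$$
W(g)=\log\big(2\sigma(g)-1\big)=\log\tanh(g/2).
$$
This function is negative and concave on $(0,\infty)$, with $W'(g)=1/\sinh g$.

**Lemma 3 (Three-Developer Balance).** *For $y>0$ and $z\ge0$,*
$$
\tfrac12|\sigma''(y+z)|\le Q(y,z):=\frac{\sigma'(z)-\sigma'(y+z)}{\sinh y}\le4|\sigma''(y+z)|.
$$
*Moreover, any distinct capabilities satisfy $\sum_{i<j}(p_j-p_i)/\sinh(\theta_j-\theta_i)=0$.*

**Proposition 1 (The Product of Win Margins Never Falls).** *Suppose $f(X)=X$, $c(x)=x^2/(2\eta)$, $\delta=0$, and initial stocks are distinct. Then $\prod_{i<j}\big(2\sigma(\theta_j^t-\theta_i^t)-1\big)$ is nondecreasing in $t$.*

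Thus, without diminishing returns, competition can make one contest closer only by making another more lopsided (proofs in Appendix A.3).

### 5.2 Developers Split into Pairs

Every period in which three developers are near each other moves closeness up the ranking. Only diminishing returns can replenish it at the bottom, which limits how often such periods occur.

**Theorem 3 (Three-Way Races Are Rare).** *There is a constant $\kappa$, depending only on $N$, $\delta$, and $\eta M$, with the following property. For distinct initial stocks and any fixed $d$, the number of periods $t\le T$ in which three capabilities lie in an interval of length $d$ is $O\big(f'(X_N^T)^{-\kappa}\big)$.*

For $f=(1+X)^\gamma$, this is $O(T^{\kappa(1-\gamma)})$, because stocks grow at most linearly. When $\gamma>1-1/\kappa$, the frontier therefore consists of just the top two developers in all but a vanishing fraction of periods. Under constant returns, we can describe the entire leaderboard.

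**Theorem 4 (Pairing).** *Suppose $f(X)=X$ and initial stocks are distinct. Group the developers from the top as $\{N,N-1\},\{N-2,N-3\},\dots$*

1. *The gap within the $r$th pair converges to a finite limit $\ell_r$, and $0<\ell_1<\ell_2<\cdots$.*
2. *The per-period improvement of both members of the $r$th pair converges to*
$$
(c')^{-1}\!\left(\frac{\sigma'(\ell_r)}{(N-1)(1-\delta)}\right).
$$
*The distance between any two pairs therefore grows linearly.*

3. *If $N$ is odd, the capability of the unpaired last developer stays bounded.*

The leading pair is the fastest because its rivalry is the closest. Its advantage requires no better technology and no prize for first place. Both theorems are proved in Appendix A.6.

## 6 When Do Several Categories Produce Monoculture?

We now return to Raman et al.'s myopic game with $K$ categories, positive weights $w_k$ summing to one, and pooled cost $c(\|\mathbf x_i\|_1)$. Let $\theta_{i,k}=f_k(X_{i,k})$, where each $f_k$ is $C^2$ with $f_k'>0$. We keep only (A2). Their existence theorem gives a pure equilibrium in each period when $-f_k''\ge(f_k')^2$, that is, when each $e^{f_k}$ is concave.

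**Theorem 5 (Pooled Budgets).**

**(a)** *If each $e^{f_k}$ is concave, then $\|\mathbf X_i^t-\mathbf X_j^t\|_1$ is nonincreasing for all $i,j$ on every equilibrium path, and all gaps in all categories vanish.*

**(b)** *Let $K=N\ge3$, $w_k=1/N$, and $f_k=a\log(1+X)$ with $a>1$. On some equilibrium path, every overall head-to-head win probability equals $1/2$ in every period, while each developer falls infinitely far behind in a different category.*

Part (a) covers $a\le1$, so part (b) shows that its curvature constant cannot be relaxed in general. Part (b) also gives a stylized version of Raman et al.'s empirical finding: equal overall performance with lasting differences in strengths (proof in Appendix A.7).

## 7 Discussion

**Does evaluation cause crowding?** If developers were paid in proportion to their own capability, $p_i$ would be constant. The proof of Lemma 2 would then apply to every pair and give convergence whenever $f'\to0$. Head-to-head evaluation thus shrinks the set of technologies under which developers converge.

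**What does a crowded leaderboard indicate?** In this model, a field that stays together forever must be slowing down. An advance that restored constant returns would break up the field, even if every developer had equal access to it.

**Limitations.** Our classification concerns one category and a common technology. The model has no shocks, entry, or imitation, and ranks never change, whereas real leaders change often (Zhang and Xu, 2026). Forward-looking developers use open-loop strategies, and we do not treat Markov-perfect equilibria. We have not determined whether pairing holds throughout regime (c), or whether the speed limit extends to pooled budgets.

## 8 Related Work

**Convergence among AI models.** The model and the question are due to Raman et al. (2026). Building on Gundlach et al. (2025), Fogelson et al. (2026) characterize the metrics on which gaps vanish under given compute trajectories. Liang (2026) gives exact tests for equalization and exclusion when compute shares follow a prescribed adjustment rule. Zhang and Xu (2026) use a myopic two-lab logit model to interpret evidence on leadership. The force behind Theorem 1 needs at least three developers responding to their relative positions.

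**Dynamic races.** Discouragement of laggards and intense effort by neck-and-neck firms are classical effects in two-firm races (Harris and Vickers, 1987; Budd et al., 1993; Aghion et al., 2001). Athey and Schmutzler (2001) give sufficient conditions for leading firms to invest more in an oligopoly. To our knowledge, the two thresholds and the pairing of competitors are new to this literature.

**Particle systems.** For widely spaced developers with constant returns and quadratic costs, the continuous-time analogue of our myopic dynamic is approximately the Kac–van Moerbeke lattice. Moser (1975) showed that the particles of this integrable system separate into pairs. His result is the closest precedent for Theorem 4, and it suggested our top-down induction. Our game has all-to-all interactions, discrete time, and foresight, and our proof does not use integrability. The product in Proposition 1 resembles the constants of motion that Watanabe and Strogatz (1994) found for identical oscillators.

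## 9 Conclusion

For developers with a common technology, two integrals of the production function decide whether a leaderboard converges. Convergence requires progress slower than $\sqrt t$, and constant returns produce a ladder of two-developer races. Equal access to technology is therefore not enough to keep a frontier crowded.

## A Proofs of Convergence and Pairing Results

Set
$$
B=f'(0),\qquad \bar x=\frac{\eta B}{4(1-\delta)},\qquad \mu=e^{(1-\delta)/10},\qquad \psi=(c')^{-1}.
$$
Then $\mu<2$, $\delta\mu^3<1$, and $\psi'\in[1/M,\eta]$. By (A3), $(B+A(0))\bar x\le\log\mu$. The letter $C$ denotes a positive constant that is independent of time and may change between occurrences.

We use that $\sigma'$ is even, decreases on $[0,\infty)$, and satisfies $\sigma'(z)\le\min\{1/4,e^{-|z|}\}$ and $|\sigma''|<\sigma'$. Since $|f''|=Af'$ is nonincreasing, for $Y\ge0$ we have
$$
A(X+Y)f'(X+Y)\,Y\le f'(X)-f'(X+Y)\le A(X)f'(X)\,Y.\tag{2}
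$$

### A.1 Proof of Lemma 1

The derivative of the period-$t$ objective in $x_i^t$ is $V_i^t-c'(x_i^t)$. It is positive at zero investment, so (1) is necessary. Every solution has $0<x_i^t\le\bar x$. The map $x\mapsto\psi(V(x))$ is a continuous self-map of the compact convex set $[0,\bar x]^{N\times\mathbb N}$ in the product topology. The Schauder–Tychonoff theorem gives a solution.

For sufficiency, let a developer change $x_i^{t+n}$ by $e_n$, and put $E_n=e_0+\dots+e_n$. We may assume $\sum\delta^ne_n^2<\infty$, since otherwise the cost is infinite. The second derivative of the win rate in the developer's stock is at most $B^2/4$. First-order terms cancel by (1), so the gain is at most
$$
\frac{B^2}8\sum_n\delta^nE_n^2-\frac1{2\eta}\sum_n\delta^ne_n^2.
$$
Young's convolution inequality gives
$$
\sum_n\delta^nE_n^2\le(1-\sqrt\delta)^{-2}\sum_n\delta^ne_n^2\le4(1-\delta)^{-2}\sum_n\delta^ne_n^2.
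$$
The gain is therefore nonpositive by (A3). ∎

### A.2 Proof of Lemma 2 and Basic Estimates

Fix $i<j$ and let $Y=X_j-X_i$. The mutual term cancels in $p_j-p_i$, so $|p_j-p_i|\le B|Y|/4$. With (2) and (A3),
$$
\eta|v_j-v_i|\le\frac{(1-\delta)^2}{40}\cdot\frac{f'(\min\{X_i,X_j\})}{B}\,|Y|.\tag{3}
$$
Put $\lambda=(1+\delta)/2$, $\epsilon=(1-\delta)/20$, and $R_t=\max_{s\ge t}\lambda^{s-t}|Y^s|$. The maximum exists because $Y$ grows at most linearly. Since $\sum_n(\delta/\lambda)^n\le2/(1-\delta)$, equations (1) and (3) give $|Y^t-Y^{t-1}|\le\epsilon R_t$.

Suppose $R_t>0$ is attained at some $s>t$. Then $R_s=|Y^s|$, so $|Y^{s-1}|\ge(1-\epsilon)|Y^s|>\lambda|Y^s|$. This contradicts maximality. Thus $R_t=|Y^t|$ and
$$
|Y^t-Y^{t-1}|\le\epsilon|Y^t|,
$$
which preserves signs and ties.

If $X_N$ were bounded, then $v_N$, and hence $x_N$, would be bounded away from zero. This is impossible, so $X_N\to\infty$. Every other developer is at least as close to $N-1$ as to $N$, so $p_N\le p_{N-1}$. Hence $v_N\le v_{N-1}$ and $x_N\le x_{N-1}$ in all periods. The last claim follows from $\theta_N-\theta_{N-1}\le f'(X_{N-1})(X_N-X_{N-1})$. ∎

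We record estimates whose constants do not depend on the initial state. From period $t-1$ to period $t$, both $\log f'(X_i)$ and $\log v_i$ change by at most
$$
(B+A(0))\max_jx_j^t\le\log\mu.\tag{4}
$$
Consequently, and because $|f''|$ is nonincreasing,
$$
\frac{v_i^t}{M}\le x_i^t\le Cv_i^t\le Cf'(X_i^t),\qquad \sum_tA(X_i^t)f'(X_i^t)\,x_i^t\le\int_0^\infty|f''|\le B.\tag{5}
$$
Now let $Y=X_j-X_i>0$ and $g=\theta_j-\theta_i$. The argument above, (3), and concavity of $f$ give
$$
Y^t\le\mu Y^{t-1},\qquad g^t\le\mu g^{t-1},\qquad|Y^t-Y^{t-1}|\le Cf'(X_i^t)\,Y^t.\tag{6}
$$
Finally, the mean value theorem gives $h^t\in[1/M,\eta]$ with
$$
Y^t-Y^{t-1}=h^t(V_j^t-V_i^t),\qquad|h^tV_l^t-x_l^t|\le Cf'(X_i^t)\,x_l^t\quad(l=i,j).\tag{7}
$$
The inequality holds because $h^t$ and $x_l^t/V_l^t$ are both values of the locally Lipschitz function $\psi'$ on $[0,Cf'(X_i^t)]$.

### A.3 Proofs of Lemma 3 and Proposition 1

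Let $s=y+z$ and $G=16\cosh^2(y/2)\cosh^2(z/2)\cosh^2(s/2)$. From
$$
\sigma'(u)-\sigma'(u')=\frac{\sinh\frac{u'-u}2\,\sinh\frac{u'+u}2}{4\cosh^2(u/2)\cosh^2(u'/2)}
$$
we obtain
$$
Q(y,z)=\frac{\sinh s+\sinh z}{G},\qquad\frac{\sigma'(z)-\sigma'(y)}{\sinh s}=\frac{\sinh y-\sinh z}{G}.
$$
The bounds on $Q$ follow from $4\cosh^4(s/2)\le G\le16\cosh^4(s/2)$ and $|\sigma''(s)|=\sinh s/(8\cosh^4(s/2))$.

In the sum over pairs, mutual terms cancel, and the remaining terms group into triples. Up to the factor $1/(N-1)$, a triple with consecutive gaps $y,z$ contributes
$$
Q(y,z)-Q(z,y)+\frac{\sigma'(z)-\sigma'(y)}{\sinh s}=0.
$$

In Proposition 1, equation (1) reads $\theta_i^t-\theta_i^{t-1}=\eta p_i^t$. By concavity of $W$, the logarithm of the product changes by at least $\eta\sum_{i<j}(p_j^t-p_i^t)/\sinh(\theta_j^t-\theta_i^t)=0$. ∎

### A.4 Proof of Theorem 1

We first show $I_1<\infty$. If $\lim\rho>0$, then $(1/f')'=\rho$ gives $f'(X)=O(1/X)$, which suffices. We may therefore assume that $\rho$ is bounded.

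Write $Y=X_2-X_1$, $g=\theta_2-\theta_1$, $f'_t=f'(X_1^t)$, and $A_t=A(X_1^t)$. Since $g$ is bounded and $\log(f'(X_1)/f'(X_2))\le g\sup\rho$, we have $f'(X_2)\ge f'(X_1)/C$ and $g\ge f'(X_1)Y/C$. Also, $|\sigma''(s)|\ge s/C$ on bounded subsets of $[0,\infty)$. Lemma 3 thus gives
$$
p_2-p_1=\frac{\sinh g}{N-1}\sum_{l\ge3}Q(g,\theta_l-\theta_2)\ge\frac{g\,|\sigma''(\theta_3-\theta_1)|}C\ge\frac{g^2}C.
$$
By (2),
$$
\frac{v_2^t-v_1^t}{Y^t}\ge\frac{(f'_t)^3Y^t}C-A_tv_1^t.
$$

Let $r_t=(V_2^t-V_1^t)/Y^t$. By (6) and (7), $r_t$ is bounded and has the sign of $Y^t-Y^{t-1}$. Therefore
$$
r_t=\frac{v_2^t-v_1^t}{Y^t}+\delta r_{t+1}\frac{Y^{t+1}}{Y^t}\ge\frac{v_2^t-v_1^t}{Y^t}+\delta r_{t+1}.
$$
Iterating and using $A_{t+n}\le A_t$ yields $r_t\ge(f'_t)^3Y^t/C-A_tV_1^t$. Multiplying by $h^t$ and using (7), we get
$$
\frac{Y^{t-1}}{Y^t}=1-h^tr_t\le\exp\Big(A_tx_1^t+e_t-\frac{(f'_t)^3Y^t}C\Big),
$$
where $e_t=CA_tf'_tx_1^t$ is summable by (5).

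Set $Z^t=e^{e_1+\dots+e_t}\,Y^t/f'_t$. Because $\exp(A_tx_1^t)\le f'_{t-1}/f'_t$,
$$
\frac{Z^t}{Z^{t-1}}\ge1+\frac{(f'_t)^4Z^t}C,\qquad\text{that is,}\qquad\frac1{Z^{t-1}}-\frac1{Z^t}\ge\frac{(f'_t)^4}C.
$$
Hence $\sum_t(f'_t)^4\le C/Z^0<\infty$. Since $g$ is bounded, $p_1$ is bounded away from zero, so (5) forces $X_1^t\to\infty$. By (4) and (5), $\int_{X_1^{t-1}}^{X_1^t}(f')^3\le C(f'_t)^4$. Summing proves $I_1<\infty$.

For any developer, (4) and (5) now give
$$
\sum_t(\theta_i^t-\theta_i^{t-1})^2\le C\sum_tf'(X_i^t)^3x_i^t\le CI_1.
$$
Applying Cauchy–Schwarz to the tails of this sum gives $\theta_i^t=o(\sqrt t)$. ∎

### A.5 Proof of Theorem 2

Part (c) follows from Theorem 1.

**Part (a).** Suppose $\rho\le\rho_0<1/2$ eventually. Since $(\log f')'=-\rho f'$, we have $f'\ge e^{-\rho_0f}/C$. Then $I_2\le C\int e^{-(1-2\rho_0)f}f'\,dX<\infty$. Thus $I_2=\infty$ implies $\lim\rho\ge1/2$. In particular, $f'(X)=O(1/X)$ and $I_1<\infty$, so the three cases are mutually exclusive.

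Let $Y=X_N-X_1$ and $g=\theta_N-\theta_1$. We may assume $Y^0>0$.

*The spread becomes small.* Each $x_i^t$ tends to zero, because either $X_i$ is bounded or $f'(X_i^t)\to0$. By (1), (4), and dominated convergence,
$$
x_i^t=(1+o(1))\frac{v_i^t}{(1-\delta)c''(0)}.
$$
Define $\Psi(X)=\int_0^Xe^{-f}/f'$. The integrand has a bounded logarithmic derivative, so
$$
\Psi(X_i^t)-\Psi(X_i^{t-1})=(1+o(1))\frac{e^{-\theta_i^t}p_i^t}{(1-\delta)c''(0)}.
$$
Since $p_1\ge\sigma'(g)=e^{-g}\sigma(g)^2$ and $p_N\le1/4$, developer 1's increment is at least $(1+o(1))\,4\sigma(g^t)^2$ times developer $N$'s. We know that $\Psi(X_N^t)\to I_2=\infty$ and $4\sigma(g)^2\ge1$, so $X_1^t\to\infty$. If $\liminf g^t>0$, the ratio would eventually exceed a constant larger than one. Then $\Psi(X_1)$ would overtake $\Psi(X_N)$, contradicting Lemma 2. Hence $\liminf g^t=0$.

*A small spread stays small.* For large $t$, we have $\rho\ge1/4$ on $[X_1^t,\infty)$, so $f'(X_1)/f'(X_N)\ge e^{g/4}$. Also, $p_1/p_N\ge4\sigma'(g)\ge e^{-g^2/4}$. Thus $v_N-v_1\le v_N(g^2-g)/4$. Dropping the negative terms from future periods and using (4) and (6) gives
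$$
V_N^t-V_1^t\le\frac{v_N^t}4\left(\frac{(g^t)^2}{1-\delta\mu^3}-g^t\right).
$$
If $g^{t-1}\le(1-\delta\mu^3)/\mu$, the right side is nonpositive by (6). Then $Y^t\le Y^{t-1}$, and concavity gives $g^t\le g^{t-1}$. By induction, $Y$ is eventually nonincreasing. Therefore $g^t\le f'(X_1^t)Y^t\to0$.

**Part (b).** We first show that a tight leading group stays tight, whatever happens below it. In this part, constants do not depend on the initial state.

*Claim. If $I_1<\infty$, there is $\epsilon_0>0$ such that, for any $j<N$,*
$$
0<X_N^0-X_j^0<\epsilon_0f'(X_N^0)\quad\Longrightarrow\quad X_N^t-X_j^t\le f'(X_N^t)/B\ \text{ for all }t.
$$

To prove the claim, write $Y=X_N-X_j$, $g=\theta_N-\theta_j$, $f'_t=f'(X_N^t)$, $A_t=A(X_N^t)$, and $Z^t=Y^t/f'_t$. Developers below $j$ contribute nonpositive terms to $p_N-p_j$. Each developer between $j$ and $N$ contributes at most $(\sigma'(0)-\sigma'(g))/(N-1)$. Hence $p_N-p_j\le g^2$, and (2) gives, in every period,
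$$
v_N-v_j\le f'(X_j)^3Y^2-A(X_N)\,v_NY.\tag{8}
$$

Suppose $Z^{t-1}\le1/B$. Then $Y^{t-1}\le1$ and $Y^t\le2$. It follows that $f'(X_j^t)\le Cf'_t$ and $p_N^t\ge1/C$, so $x_N^t\ge f'_t/C$. By (6), for all $n\ge0$,
$$
1-C(n+1)f'_t\le\frac{Y^{t+n}}{Y^{t-1}}\le\mu^{n+1}.
$$
Substitute (8) into (7), and use these bounds together with $v_N^{t+n}\le\mu^nv_N^t$ and $v_N\le B/4$. This gives
$$
\frac{Y^t}{Y^{t-1}}-1\le C(f'_t)^3Y^{t-1}-A_tx_N^t+CA_tf'_tx_N^t+C\sum_{n\ge0}\delta^n(A_t-A_{t+n}).
$$
We also have $Y^{t-1}\le f'_{t-1}/B\le Cx_N^t$ and
$$
\log(f'_{t-1}/f'_t)\le A_tx_N^t+\bar x(A_{t-1}-A_t).
$$
Using $\log y\le y-1$, we conclude that
$$
\log\frac{Z^t}{Z^{t-1}}\le C(f'_t)^3x_N^t+CA_tf'_tx_N^t+C\sum_{n\ge0}\delta^n(A_{t-1}-A_{t+n}).
$$
Summed over all $t$, the three terms on the right are at most $CI_1$, $CB$, and $CA(0)\sum_n(n+1)\delta^n$. Call the total $C_*$. With $\epsilon_0=e^{-C_*}/B$, induction gives $Z^t\le1/B$ for all $t$. This proves the claim.

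Since $I_1<\infty$ implies $f'\to0$, taking $j=1$ gives an open set of initial states from which every path converges.

For the second open set, take $X_1^0<1$ and $X_2^0>R$, with the hypothesis of the claim holding for $j=2$. Then $p_2^t\ge1/C$, so $x_2^t\ge f'(X_2^t)/C$. By (4),
$$
\sum_te^{-\theta_2^t}\le C\sum_t\frac{e^{-f(X_2^t)}}{f'(X_2^t)}\,x_2^t\le C\int_R^\infty\frac{e^{-f}}{f'}.
$$
Since $p_1\le e^{\theta_1-\theta_2}$, we have $x_1^t\le Ce^{-\theta_2^t}$ whenever $X_1^{t-1}\le2$. As $I_2<\infty$, induction gives $X_1^t\le2$ for all $t$ once $R$ is large. Finally, $I_2<\infty$ forces $f$ to be unbounded, so $\theta_N^t\to\infty$. ∎

### A.6 Proofs of Theorems 3 and 4

For $1\le m<N$, let $g_m=\theta_{m+1}-\theta_m$ and define
$$
U_m=\frac{f'(X_{m+1})^2}{N-1}\sum_{l>m+1}Q(g_m,\theta_l-\theta_{m+1}),\qquad D_m=\frac{f'(X_{m+1})^2}{N-1}\sum_{l<m}Q(g_m,\theta_m-\theta_l).
$$
These quantities are nonnegative and bounded, and
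$$
f'(X_{m+1})^2(p_{m+1}-p_m)=(U_m-D_m)\sinh g_m.
$$
By Lemma 3 and concavity of $f$, the term of $D_m$ indexed by $l$ is at most eight times the term of $U_l$ indexed by $m+1$. Hence
$$
D_m\le8\sum_{l<m}U_l.\tag{9}
$$

**Proof of Theorem 3.** Fix $m$. Write $g=g_m$, $Y=X_{m+1}-X_m$, and
$$
\alpha_t=\log\frac{f'(X_m^{t-1})}{f'(X_m^t)}\in\big[A(X_m^t)x_m^t,\ \log\mu\big].
$$
Decompose
$$
g^t-g^{t-1}=\int_{Y^{t-1}}^{Y^t}f'(X_m^{t-1}+y)\,dy+\int_0^{Y^t}\big[f'(X_m^t+y)-f'(X_m^{t-1}+y)\big]dy.
$$
Since $A$ is nonincreasing, the second integral is at least $-(e^{\alpha_t}-1)g^t\ge-2\alpha_tg^t$. In the first integral, the argument of $f'$ lies in $[X_{m+1}^t-\bar x,X_{m+1}^t]$. By (7), that integral equals $\beta_tf'(X_{m+1}^t)(V_{m+1}^t-V_m^t)$ for some $\beta_t\in[1/M,\mu\eta]$.

Put $\omega^t=f'(X_{m+1}^t)/\sinh g^t$. By (2), (5), and $f'(X_{m+1})Y\le\sinh g$,
$$
\omega^t(v_{m+1}^t-v_m^t)\ge U_m^t-D_m^t-M\alpha_t.
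$$
The function $\log(\sinh g/g)$ is increasing and 1-Lipschitz. Since $g^{t+1}\le\mu g^t$ and $g^{t+1}-g^t\le B\bar x\le\log\mu$, we get $\sinh g^{t+1}\le\mu^2\sinh g^t$. With (4), this gives $\omega^t\le\mu^3\omega^{t+1}$.

Concavity of $W$ gives $W(g^t)-W(g^{t-1})\ge(g^t-g^{t-1})/\sinh g^t$. Combining these estimates and dropping future values of $U_m$,
$$
W(g_m^t)-W(g_m^{t-1})\ge\frac{U_m^t}M-\mu\eta\sum_{n\ge0}(\delta\mu^3)^n\big(D_m^{t+n}+M\alpha_{t+n}\big)-2\alpha_t.\tag{10}
$$

Define
$$
\Lambda_T=\log\frac{B}{f'(X_N^T)},\qquad S_m(T)=|W(g_m^T)|+\frac1M\sum_{t=1}^TU_m^t.
$$
Sum (10) over $1\le t\le T$. We have $\sum_{t\le T}\alpha_t\le\Lambda_T$. The terms with $t+n>T$ contribute a bounded amount, because $D_m$ and $\alpha$ are bounded. By (9) and $W<0$,
$$
S_m(T)\le C+\Big(2+\frac{\mu\eta M}{1-\delta\mu^3}\Big)\Big(\Lambda_T+8\sum_{l<m}S_l(T)\Big).
$$
Induction on $m$ gives
$$
S_m(T)\le C+\kappa_0\Lambda_T,\tag{11}
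$$
where $\kappa_0$ depends only on $N$, $\delta$, and $\eta M$.

Since $\Lambda$ is nondecreasing, $g_m^t\ge e^{W(g_m^t)}\ge e^{-\kappa_0\Lambda_T}/C$ for all $t\le T$. In any period $t\le T$ with $\theta_{m+2}^t-\theta_m^t\le d$, Lemma 3 gives
$$
U_m^t\ge f'(X_N^T)^2g_m^t/C\ge e^{-(\kappa_0+2)\Lambda_T}/C.
$$
By (11), there are at most $C(1+\Lambda_T)e^{(\kappa_0+2)\Lambda_T}$ such periods. Summing over $m$ proves the theorem with $\kappa=\kappa_0+3$. ∎

**Proof of Theorem 4.** Here $\alpha_t=\Lambda_T=0$. By (9) and (11), all $U_m^t$ and $D_m^t$ are summable in $t$. By (10), the negative increments of $W(g_m^t)$ are summable. Since $W<0$, this sequence has a finite limit, so each $g_m^t$ has a limit in $(0,\infty]$.

For $s$ bounded away from zero, $|\sigma''(s)|\ge e^{-s}/C$. Lemma 3 and summability of $U_m$ thus give
$$
\sum_te^{-g_m^t-g_{m+1}^t}<\infty\qquad(1\le m\le N-2).\tag{12}
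$$
With the convention $g_0=g_N=\infty$, we have $-e^{-g_{m-1}}\le p_{m+1}-p_m\le e^{-g_{m+1}}$. By (7),
$$
-\eta\sum_{n\ge0}\delta^ne^{-g_{m-1}^{t+n}}\le g_m^t-g_m^{t-1}\le\eta\sum_{n\ge0}\delta^ne^{-g_{m+1}^{t+n}}.\tag{13}
$$

If $e^{-g_{m+1}^t}$ is summable, then (13) shows that $g_m$ is bounded, and (12) shows that $e^{-g_{m-1}^t}$ is summable. Apply this successively for $m=N-1,N-3,\dots$. Each gap within a pair has a finite positive limit, and all interactions outside pairs are summable.

For either member $i$ of a pair $\{m,m+1\}$, it follows that $p_i^t$ equals $\sigma'(g_m^t)/(N-1)$ plus a summable sequence. Equation (1) gives the stated limiting speeds. If $N$ is odd, $p_1^t$ is summable, so $X_1$ is bounded. Since ranks are preserved, higher pairs are at least as fast, and so $\ell_1\le\ell_2\le\cdots$.

It remains to exclude equality. Suppose several pairs share a limit $\ell$. Let $\{m,m+1\}$ be the highest of them and $\{m',m'+1\}$ the lowest. Each of $g_{m+1}$ and $g_{m'-1}$ is infinite or grows linearly. Summing (13) over the periods after $t$ gives, for some $q<1$,
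$$
g_m^t\ge\ell-Cq^t,\qquad g_{m'}^t\le\ell+Cq^t.
$$
Since $\sigma'$ is Lipschitz and decreasing on $[0,\infty)$, the positive part of $p_m^t-p_{m'}^t$ is summable. By (7), $\theta_m^t-\theta_{m'}^t$ is then bounded above. But it is at least $g_{m-1}^t$, which tends to infinity. This contradiction completes the proof. ∎

### A.7 Proof of Theorem 5

**Part (a).** Fix a period $t$, and let $s_i=\|\mathbf x_i^t\|_1$. Put $\pi_{i,k}=w_kf_k'(X_{i,k}^t)\,p_{i,k}^t$, where $p_{i,k}$ is $p_i$ computed in category $k$. Optimality requires $\pi_{i,k}\le c'(s_i)$, with equality when $x_{i,k}^t>0$.

Suppose $i$ leads $j$ by $g>0$ in category $k$. Concavity of $e^{f_k}$ gives $f_k'(X_{i,k})\le e^{-g}f_k'(X_{j,k})$, while $|\sigma''|<\sigma'$ gives $p_{i,k}<e^gp_{j,k}$. Hence $\pi_{i,k}<\pi_{j,k}$.

Now take any two developers, labeled so that $s_i\ge s_j$. If $x_{i,k}^t>0$, then $\pi_{i,k}=c'(s_i)\ge c'(s_j)\ge\pi_{j,k}$, so $X_{i,k}^t\le X_{j,k}^t$. Therefore
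$$
\|\mathbf X_j^{t-1}-\mathbf X_i^{t-1}\|_1\ge\|\mathbf X_j^t-\mathbf X_i^t+\mathbf x_i^t\|_1-s_j=\|\mathbf X_j^t-\mathbf X_i^t\|_1+s_i-s_j.
$$
This proves monotonicity. All capability gaps are thus bounded, and every $p_{i,k}$ is bounded away from zero.

Since $(1/f_k')'\ge1$, each $f_k'$ tends to zero. If some $X_{i,k}$ were bounded, $c'(s_i)$ would be bounded away from zero. Some other category $l$ would then receive unbounded investment from $i$, and $\pi_{i,l}\to0$. This contradicts $\pi_{i,l}=c'(s_i)$ in the periods when $l$ receives investment. So all stocks tend to infinity, and bounded stock differences imply vanishing capability gaps.

**Part (b).** Write $f=a\log(1+X)$. Consider a state with $X_{i,i}=0$ and $X_{i,k}=R$ for $k\ne i$. By the intermediate value theorem, there is $y>0$ with
$$
\lambda:=c'((N-1)y)=\frac{f'(R+y)}{N(N-1)}\Big(\frac{N-2}4+\sigma'(f(R+y))\Big).
$$
For large $R$, both $y$ and $\lambda$ are of order $1/R$. We claim it is an equilibrium for each developer $i$ to invest $y$ in every category other than $i$, and nothing in category $i$. Investments costing more than one are dominated by zero, so we need only consider deviations in a fixed bounded set.

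In a category $k\ne i$, the second derivative of the win rate is $(f')^2(-p_{i,k}/a+\partial p_{i,k}/\partial\theta_{i,k})$. Uniformly over these deviations, $N-2$ rivals are within $O(1/R)$, and the distance to the remaining rival tends to infinity with $R$. So $p_{i,k}\to(N-2)/(4(N-1))$ and its derivative tends to zero. For large $R$, the win rate is therefore concave in this category, with weighted slope $\lambda$ at $y$.

In category $i$, the marginal reward is $O(R^{-a})$, which is below $\lambda$ for large $R$. Any deviation thus changes the reward by at most $\lambda$ times the change in total investment. By convexity, it changes the cost by at least that amount. This proves the claim.

The next state has the same form with $R+y$ in place of $R$, so the construction repeats. The resulting levels tend to infinity, because $y$ is bounded away from zero when $R$ is bounded. Finally, developers $i$ and $j$ tie outside categories $i$ and $j$, and $i$'s win probabilities in those two categories sum to one. Their overall head-to-head win probability is therefore $1/2$. ∎
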